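\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\subsection#1{\paragraph{#1.}}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\pa{\mathrm{pa}}
\def\cB{{\cal B}}
\def\cM{{\cal M}}
\begin{document}

\title{\bf Incomplete Data Square the Sample Complexity of Learning Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A Bayesian network with $d$ discrete variables and at most $k$ parents per variable can be learned to squared Hellinger error $\eps$ from about $d/\eps$ complete records. We determine the sample size when each entry is observed independently with probability $p$. For all $k\geq2$ and all $p$ below an absolute constant it is $d^2/(p^{k+1}\eps^2)$, up to logarithmic factors. Maximizing the empirical mutual information of the available cases attains this rate, and no other method improves on it. Any positive missing rate causes the same squaring for a suitable constant $k$. More precisely, for Markov blankets of size at most $D$ the sample size changes from $d/\eps$ to $d^2/\eps^2$ at missing rates of order $1/D$. Trees are an exception. Their sample complexity is $\min\{d/(p^3\eps),\,d^2/(p^2\eps^2)\}$, and it is attained in polynomial time. The lower bound for $k\geq2$ uses two networks that run a secret-shared computation in opposite directions.
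\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $P$ be the distribution of $d$ discrete variables that form a Bayesian network with an unknown graph. A classical way to learn $P$ is to choose the graph that maximizes the total \emph{mutual information} between variables and their parents \cite{CL68}. Estimating every term to within $\eps/d$ gives error $\eps$ from about $d^2/\eps^2$ records \cite{Hof93}. For complete data this count is too pessimistic. About $d/\eps$ records suffice, both for trees \cite{BGPV21,DP21} and, in squared Hellinger distance, for any bounded number of parents (by covering arguments as in \cite{CDKS17,BCD20}).

Records are often \emph{incomplete}. Hutter and Zaffalon \cite{HZ03} computed the posterior variance of mutual information from $N$ incomplete records. It remains of order $1/N$, with a different constant, and they named the inference of Bayesian networks as an application. One may therefore expect missing entries to cost a constant factor for whole networks too, at least with a method such as structural EM \cite{Fri98} that uses every observed value. A constant factor does suffice for recovering sparse Markov random fields with bounded interactions \cite{HKM17,GKK19}. Trees can also be recovered from noisy data, with a sample size that depends on a gap between mutual informations \cite{NKS19}. Without such assumptions, as far as we know, the whole range between $d/\eps$ and $d^2/\eps^2$ was open.

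In this work we show that the expectation is wrong as soon as two parents are allowed. Section \ref{secSC} states the result. Section \ref{secMI} gives the upper bound based on mutual information and settles the case of trees. Sections \ref{secHC} and \ref{secTN} prove the matching lower bound. We construct two networks that differ only on an event of probability $\eta$. A complete record shows whether this event has occurred, so about $1/\eta$ records tell them apart. An incomplete record does not show it, and about $1/\eta^2$ are needed. The event is hidden by \emph{private circuits} \cite{ISW03,Ajt11,AIS18}, a tool from cryptography. Section \ref{secMR} locates, up to a constant factor, the missing rate at which the squaring sets in.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sample Complexity for Incomplete Data}\label{secSC}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

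\subsection{Networks and missing data}
The variables $x_1,\dots,x_d$ take $q\geq2$ values each. A Bayesian network is a distribution $P(x)=\prod_vP(x_v|x_{\pa(v)})$, where $\pa(v)$ is the set of parents of $v$ in a directed acyclic graph. The \emph{family} of $v$ is $\{v\}\cup\pa(v)$. The \emph{Markov blanket} of $v$ consists of the other variables that lie in a common family with it. Let $\cB_k$ be the class of networks with at most $k$ parents per variable. Let $\cM_D\subset\cB_D$ be the class of networks whose Markov blankets have size at most $D$, where $D\geq1$.

A \emph{record} is a pair $(S,x_S)$. Here $x\sim P$, and $S$ contains each variable with probability $p\in(0,1]$, independently of the other variables and of $x$.\footnote{The data are thus missing completely at random. Our lower bounds apply a fortiori to every class of ignorable mechanisms that contains this one.} We observe $N$ independent records.

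\subsection{Distances}
We write $P_S$ for a marginal, and
\[
 h(P,Q):=1-\sum_x\sqrt{P(x)Q(x)},\qquad h_p(P,Q):=E_S\,h(P_S,Q_S)
\]
for the squared Hellinger distances between complete and between incomplete records. Recall that $\sqrt h$ is a metric, that $1-h$ is multiplicative over independent components, and that Markov kernels do not increase $h$. Total variation and Kullback--Leibler divergence satisfy $h\leq\TV\leq\sqrt{2h}$ and \cite{BM98}
\begin{equation}\label{klh}
 h(P,Q)\;\leq\;\KL(P\|Q)\;\leq\;2\Big(2+\log\max_x\frac{P(x)}{Q(x)}\Big)\,h(P,Q).
\end{equation}

\subsection{Main result}
For a class $\cal C$, let $N^*({\cal C})$ be the least $N$ for which some estimator $\hat P$ achieves $h(P,\hat P)\leq\eps$ with probability at least $2/3$, for every $P\in\cal C$. The estimator may output any distribution and use unlimited time.

Put $L:=\log(d/\eps)$. The letter $C$ denotes constants that depend only on $q$, $k$ and $D$, and $\approx$ denotes equality up to a factor $CL^C$. Throughout we assume $\eps\leq1/8$ and $d\geq CL^C$ for a large enough $C$.\footnote{Some such condition is needed. For fixed $d$ and $\eps\to0$ one can simply wait for complete records.}

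\medskip\noindent{\bf Theorem.} {\em There are absolute constants $p_0\in(0,1)$ and $C_0$ such that the following hold.
\begin{itemize}
\item[(a)] For every $k\geq2$ and $p\leq p_0$,
\[
 N^*(\cB_k)\;\approx\;\frac{d^2}{p^{k+1}\eps^2}.
\]
The upper bound holds for all $k$ and $p$, and is attained by maximizing empirical mutual information.
\item[(b)] For every $p\geq p_0$,
\[
 N^*(\cM_D)\;\approx\;\begin{cases} d/\eps & \text{if }\ 1-p\leq1/(16D),\\ d^2/\eps^2 & \text{if }\ 1-p\geq C_0/D.\end{cases}
\]
The second case also holds for $\cB_D$.
\item[(c)] For every $p$,
\[
 N^*(\cB_1)\;\approx\;\min\Big\{\frac{d}{p^3\eps},\ \frac{d^2}{p^2\eps^2}\Big\},
\]
and the upper bound is attained in polynomial time.
\end{itemize}
The upper bounds in (a) and (c) hold even for the loss $\KL(P\|\hat P)$. All lower bounds use only binary variables.}

\subsection{Lower bounds from a single pair}
We obtain every lower bound by placing independent copies of a small pair of networks side by side.

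\medskip\noindent{\bf Lemma 1.} {\em Let $\cal C$ be $\cB_k$ or $\cM_D$. Let $P,Q$ be networks of this type on $\ell$ variables, with $\lfloor d/\ell\rfloor\,h(P,Q)\geq160\eps$. Then $N^*({\cal C})\geq1/(50\,h_p(P,Q))$.}

\medskip\noindent
To prove this, take $K=\lfloor d/\ell\rfloor$ independent groups of variables, each with law $P$ or $Q$, and make the remaining variables constant. This gives $2^K$ networks in $\cal C$. Round $\hat P$ to the nearest of them in $h$, and let $Z$ count the wrongly identified groups.

If $\hat P$ has error at most $\eps$, the triangle inequality gives $1-(1-h(P,Q))^Z\leq4\eps$. Hence $Z\,h(P,Q)\leq8\eps$ and $Z\leq K/20$. A successful estimator therefore always has $E[Z]\leq K/20+K/3<2K/5$.

Now suppose $Nh_p(P,Q)\leq1/50$. Changing one group then changes the law of the data by at most $\sqrt{2Nh_p(P,Q)}\leq1/5$ in total variation. Under the uniform prior on the $2^K$ networks, each group is misidentified with probability at least $2/5$. This contradicts the bound on $E[Z]$ and proves the lemma.\footnote{This is Assouad's argument; see \cite{Tsy09}.}

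%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning by Mutual Information}\label{secMI}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Available cases}
For a set $A$ of variables, let $\hat\pi_A$ be the empirical distribution of $x_A$ among the $n_A$ records that contain all of $A$. Let $\ell$ be $k+1$ or $3$, and let $\eta\leq1/4$. For $|A|\leq\ell$ we have $n_A\geq p^\ell N/2$, except with probability $e^{-p^\ell N/8}$. Given $n_A$, the method of types \cite{CT06} bounds the probability of $\KL(\hat\pi_A\|P_A)>\eta$ by $(n_A+1)^{q^\ell}e^{-n_A\eta}$. By a union bound, with probability at least $2/3$,
\begin{equation}\label{tables}
 h(\hat\pi_A,P_A)\leq\eta\ \text{ for all }|A|\leq\ell,
 \qquad\text{provided}\quad N\geq\frac{C\log(d/\eta)}{p^\ell\eta}.
\end{equation}
The upper bounds of this section are derived on this event.

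\subsection{The score of a graph}
Let $J(G):=\sum_vI(x_v;x_{\pa(v)})$, where the parents are those of $G$ and the mutual information $I$ is computed under $P$. Let $G^*$ be the graph of $P$. For any network $\hat P$ on $G$, expanding the logarithms gives
\[
 \KL(P\|\hat P)=J(G^*)-J(G)+\sum_vE_P\,\KL\big(P(\cdot|x_{\pa(v)})\,\|\,\hat P(\cdot|x_{\pa(v)})\big).
\]
For the family $A$ of $v$, let $\tilde\pi_A:=(1-\eta)\hat\pi_A+\eta q^{-|A|}$, and take $\hat P(x_v|x_{\pa(v)})$ to be its conditional distribution. By the chain rule the $v$-th summand is at most $\KL(P_A\|\tilde\pi_A)$. By (\ref{klh}) and (\ref{tables}) this is at most $C\eta\log(1/\eta)$. So, simultaneously for all $G$ with families of size at most $\ell$,
\begin{equation}\label{score}
 \KL(P\|\hat P)\;\leq\;J(G^*)-J(G)+Cd\,\eta\log(1/\eta).
\end{equation}
In particular, about $d/(p^{k+1}\eps)$ records suffice when the graph is known.

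\subsection{General networks}
We follow the argument for complete data in \cite{Hof93}. Choose $G$ with at most $k$ parents per variable to maximize the score computed from the tables $\hat\pi_A$. Each table is within $\sqrt{2\eta}$ of the truth in total variation. By the continuity bound for entropy \cite{CT06}, each mutual information is then wrong by at most $C\sqrt\eta\log(1/\eta)$. Hence $J(G^*)-J(G)\leq Cd\sqrt\eta\log(1/\eta)$.

Taking $\eta=(\eps/(CdL))^2$ in (\ref{tables}) and (\ref{score}) shows that {\em $Cd^2L^3/(p^{k+1}\eps^2)$ records suffice for $\KL(P\|\hat P)\leq\eps$}. This gives all the quadratic upper bounds in the theorem. For $k=1$ the maximization is a maximum spanning tree problem.

\subsection{Stability of conditional mutual information}
For trees we can do better by estimating \emph{differences} of mutual informations from triples of variables. We abbreviate $x_a,x_b,x_c$ to $a,b,c$.

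Let $\pi,\pi'$ be laws of $(a,b,c)$ with $h(\pi,\pi')\leq\eta$. Recall that $I_\pi(a;c|b)$ is the minimum of $\KL(\pi\|\sigma)$ over all $\sigma$ under which $a$ and $c$ are independent given $b$. The minimum is attained at $\pi(a,b)\pi(c|b)$. Mix each of these two factors with the uniform law, with weight $\eta$, and call their product $\sigma$. Then $\sigma\geq\eta^2/q^3$, and the triangle inequality gives
\[
 h(\pi',\sigma)\leq3\big(\eta+I_\pi(a;c|b)+2\eta\big).
\]
Now $I_{\pi'}(a;c|b)\leq\KL(\pi'\|\sigma)$, so (\ref{klh}) applies. Use this in both directions for the true and empirical tables of a triple, with $\ell=3$ in (\ref{tables}). The true and empirical conditional mutual informations then satisfy
\begin{equation}\label{cmi}
 I\leq\Lambda(\hat I+\eta),\qquad \hat I\leq\Lambda(I+\eta),\qquad \Lambda:=C\log(1/\eta)\geq1.
\end{equation}

\subsection{An algorithm for trees}
Find a weight $w_{ab}$ for each unordered pair such that, for all distinct $a,b,c$,
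\begin{equation}\label{lp}
 w_{ab}-w_{ac}\;\geq\;\hat I(a;b|c)/\Lambda-\eta-\Lambda\big(\hat I(a;c|b)+\eta\big).
\end{equation}
Then output a maximum spanning tree $\hat T$ for $w$. Since
\[
 I(a;b)-I(a;c)=I(a;b|c)-I(a;c|b),
\]
the true mutual informations solve (\ref{lp}) by (\ref{cmi}). So the linear system is feasible, and a solution is found in polynomial time.

Let $T$ be a spanning tree containing the graph of $P\in\cB_1$. If $b$ lies between $a$ and $c$ in $T$, then $I(a;c|b)=0$, and (\ref{cmi}) and (\ref{lp}) give
\[
 w_{ab}-w_{ac}\;\geq\;\big(I(a;b)-I(a;c)\big)/\Lambda^2-4\Lambda^2\eta.
\]
Let $e$ be an edge on the path in $T$ between the ends of a pair $f$. Move the ends of $e$ to those of $f$ one at a time. At most two applications of the last inequality yield
\begin{equation}\label{exch}
 w_e-w_f\;\geq\;(I_e-I_f)/\Lambda^2-8\Lambda^2\eta,
\end{equation}
where $I_e$ is the mutual information of the pair $e$.

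For any two spanning trees there is a bijection $e\mapsto f$ from $T\setminus\hat T$ to $\hat T\setminus T$ such that each $T-e+f$ is a spanning tree \cite{Bru69}. Every such pair satisfies (\ref{exch}). The left sides sum to at most zero, because $\hat T$ maximizes $w$. Hence $J(T)-J(\hat T)\leq8\Lambda^4\eta d$. Taking $\eta=\eps/(CdL^4)$ in (\ref{tables}) and (\ref{score}) shows that {\em $CdL^5/(p^3\eps)$ records suffice for trees}.

\subsection{Lower bound for trees}
Let $b$ be a fair bit, and let $c$ be $b$ flipped with probability $\eta$. Under $P$ let $a$ be $b$ flipped with probability $1/3$. Under $Q$ let $a$ be $c$ flipped with probability $1/3$. These two chains differ only when $b\neq c$, and
\[
 h(P,Q)=\eta\,(1-2\sqrt2/3)\geq\eta/20.
\]
The single marginals agree, and so do the laws of $(b,c)$. For each of $(a,b)$ and $(a,c)$, the two flip probabilities are $1/3$ and $(1+\eta)/3$, which gives $h\leq\eta^2$. So $h_p(P,Q)\leq p^3\eta+2p^2\eta^2$. Lemma 1 with $\eta=C\eps/d$ completes the proof of (c).

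In this example the rare event $b\neq c$ and its effect on $a$ are visible with probability $p^3$. We now show that networks with two parents can hide such an event almost entirely.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hiding a Computation}\label{secHC}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The ideas of this section come from cryptography. Additive sharing was used to protect circuits against probing in \cite{ISW03}, and a constant leakage rate was first tolerated in \cite{Ajt11}. The recursion below and the treatment of unencoded inputs follow the approach of \cite{AIS18}. We prove the version that we need in full. All sums of bits are modulo 2.

\subsection{Circuits and views}
A \emph{circuit} is an acyclic graph of binary nodes, each with at most two children. A node is an input, a \emph{coin} (an independent fair bit), or a \emph{gate} (a Boolean function of one or two parents). Some childless gates are outputs. Inputs and outputs are called \emph{terminals}.

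The \emph{$(\alpha,p)$-view} shows the name and value of each terminal with probability $\min\{\alpha,1\}$, and of each other node with probability $p$, all independently. One view \emph{simulates} another if a Markov kernel, the same for all input values, maps the law of the first to the law of the second.

\medskip\noindent{\bf Lemma 2.} {\em There are absolute constants $B$ and $p_1>0$ with the following property. For every circuit $F$ there is a circuit $F'$, at most $B$ times as large, with the same terminals and the same input--output behavior. For all $\alpha$ and all $p\leq p_1$, the $(\alpha,p)$-view of $F'$ is simulated by the $(\alpha+3Bp,\,p^{5/4})$-view of $F$.}

\medskip\noindent
The next four paragraphs contain the proof.

\subsection{Tables with given margins}
Consider a two-way table of bits that is uniform given its row and column sums. Choose a proper subset of the rows and a proper subset of the columns, and fill these lines in any way that respects their own sums. A nonempty rectangle remains. Its prescribed row sums and column sums have the same total, so the number of completions does not depend on the filling. Therefore {\em the entries in the chosen lines are uniform subject to the sums of these lines, whatever the other margins are}.

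\subsection{Construction}
Replace each node $v$ of $F$ by ten \emph{shares} $v^1,\dots,v^{10}$ with sum $v$. For a coin, take ten coins. For an input, take nine coins and compute the tenth share from the terminal by running sums.

A gate has the form $v=g_0+g_1a+g_2b+g_3ab$, where $b$ may be absent. So $v=\sum_{i,j}m_{ij}$ with
\[
 m_{ij}:=g_0\,1_{i=j=1}+g_1a^i\,1_{j=1}+g_2b^j\,1_{i=1}+g_3a^ib^j .
\]
Each $m_{ij}$ is one gate that reads one share of each parent. Form a table with 100 rows, indexed by $(i,j)$, and ten columns. The first nine entries of each row are coins. The tenth is computed by running sums so that the row sums to $m_{ij}$. The shares of $v$ are the column sums, also computed by running sums.

For an output, add up the shares to obtain the terminal. Distribute every share through a binary tree of copies, so that no node has more than two children.

The \emph{block} of $v$ consists of all non-terminal nodes created for $v$, including the copies of its shares. It has fewer than $B$ nodes, for an absolute constant $B$. By construction:
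\begin{itemize}
\item[(i)] The sums of the shares have the joint law of the nodes of $F$. Given these sums, the share vectors are independent and uniform subject to their sums.
\item[(ii)] Given all shares, the tables are independent and uniform subject to their margins.
\end{itemize}

\subsection{Simulation}
Fix the set of shown nodes of $F'$. Call a block \emph{bad} if at least four of its nodes are shown. A bad block \emph{exposes} its node $v$ and the parents of $v$. A terminal is also exposed if it is shown, or if any node of its block is shown. We claim that the shown values can be sampled from the values of the exposed nodes of $F$ alone.

By (ii), the blocks can be sampled separately once the shares are known. A bad block needs only shares of exposed nodes. So do the running sums that encode an input or decode an output, if any of them is shown.

Consider the remaining shown nodes of a block that is not bad. There are at most three. Each is a share, a copy of a share, or a function of one row or one column of the table. By the fact on tables, their conditional law depends on at most three shares of $v$ and at most three shares of each parent.

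A node has at most two children. So at most $3+3+3=9$ shares of any unexposed node are needed. By (i) these are independent fair bits, whatever the values in $F$ are. We sample them, sample all shares of the exposed nodes, and then sample the shown nodes block by block. This proves the claim.

\subsection{Probability of exposure}
Let $u:=(Bp)^{4/3}$. Choose $p_1\leq1/16$ so small that $u\leq Bp\leq1$ and $3u\leq p^{5/4}$ for $p\leq p_1$.

The set exposed by the block of $v$ is empty, or $\{v\}$, or $v$ together with its parents. The block is bad with probability at most $(Bp)^4=u^3$. Otherwise it exposes something only if $v$ is a terminal, and some node of the block is shown with probability at most $Bp$. The three possible sets are nested. Hence the exposed set can be coupled to lie inside a random set that contains $v$ and its parents independently, each with probability $u$, except that $v$ has probability $Bp$ if it is a terminal.

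Do this independently for all blocks, take the union, and add the shown terminals. The resulting set $U$ contains all exposed nodes, and nodes belong to it independently. A terminal belongs to it with probability at most $\alpha+3Bp$, and any other node with probability at most $3u\leq p^{5/4}$.

The simulator thins its view of $F$ to obtain $U$. It draws the shown set of $F'$ from its conditional law given $U$, and applies the claim. This proves Lemma 2.

\subsection{Iteration}
Let $F^{(t)}$ be the result of $t$ applications of Lemma 2. It has at most $B^t|F|$ nodes. Since $\sum_{i\geq0}p^{(5/4)^i}\leq2p$ for $p\leq1/16$, we obtain for $p\leq p_1$ and $C_1:=1+6B$ that
\begin{equation}\label{hide}
 \text{\em the $\big(C_1p,\ p^{(5/4)^t}\big)$-view of $F$ simulates the $(p,p)$-view of $F^{(t)}$.}
\end{equation}
We set $p_0:=\min\{p_1,1/(8C_1)\}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
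\section{Two Networks with Opposite Directions}\label{secTN}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{A map that almost preserves a product measure}
Fix $k\geq2$ and an integer $m\geq1$. Let $\eta:=2^{-m}$, and let $n$ be the power of two with $2^{k+2}m\leq n<2^{k+3}m$.

A \emph{word} is a string of $k+1$ bits. Under the law $\nu$ its first $k$ bits are independent and fair, and its last bit is their sum flipped with probability $1/3$. So $\nu$ is a network with at most $k$ parents per variable. Any $k$ bits of a word are independent and fair, and every word has probability at least $2^{-k}/3$.

Let $y=(y_0,\dots,y_n)$ be a list of words. Let $r$ consist of $m+\log_2n$ groups of $n$ independent fair bits. Put $b=1$ if each of the first $m$ groups has sum 1, and $b=0$ otherwise. The sums of the other groups encode a uniform index $j\in\{1,\dots,n\}$. Define
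\[
 \phi_r(y):=\begin{cases}y\text{ with the words $y_0$ and $y_j$ exchanged}&\text{if }b=0,\\ y\text{ with the first bit of $y_0$ flipped}&\text{if }b=1.\end{cases}
\]
For every $r$ the map $\phi_r$ is its own inverse. It preserves $\nu^{\otimes(n+1)}$ unless $b=1$, which has probability $\eta$.

Let $F$ be a circuit without coins, of size at most $Cm^2$, that computes $(y,r)\mapsto\phi_r(y)$. Let $t$ be the least integer with
\begin{equation}\label{deft}
 (5/4)^t\geq k+1+2m+\log_2(2|F|).
\end{equation}
Then $F^{(t)}$ has at most $Cm^C$ nodes.

\subsection{The networks}
The variables are the bits of $r$, the bits of two lists of words $y$ and $z$, and the remaining nodes of two copies of $F^{(t)}$. The first copy has inputs $(y,r)$ and the second has inputs $(z,r)$. The copies use independent coins.\footnote{Running circuits for a map and for its inverse side by side is a device from reversible computation \cite{Ben73}.}
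\begin{itemize}
\item In $P$, the words of $y$ are independent with law $\nu$, and $z$ copies the output of the first circuit.
\item In $Q$, the words of $z$ are independent with law $\nu$, and $y$ copies the output of the second circuit.
\end{itemize}
Both graphs are acyclic and have at most $k$ parents per variable. For $k=2$ their Markov blankets are bounded by an absolute constant $D_0$. In both networks $z=\phi_r(y)$ and $y=\phi_r(z)$. Given $(y,z,r)$, the other variables have the same law in $P$ as in $Q$, and the two circuits are independent.

\subsection{Complete records}
Given an $r$ with $b=0$, the pair $(y,z)$ has the same law in both networks. Given an $r$ with $b=1$, the only difference is that $y_0$ has sum 1 with probability $1/3$ in $P$ and $2/3$ in $Q$. Hence
\begin{equation}\label{far}
 h(P,Q)=\eta\,(1-2\sqrt2/3)\geq\eta/20 .
\end{equation}

\subsection{Incomplete records}
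Let $p\leq p_0$. By (\ref{hide}), a record can be simulated from independent views of $F$ at the inputs $(y,r)$ and $(z,r)$. The kernel is the same for $P$ and $Q$. (The entries of $r$ in the record are taken from the first circuit.) So it suffices to bound $h$ for these two views.

Call a bit position in the list of words \emph{open} if either view shows it in $y$ or in $z$, and \emph{closed} otherwise. At an open position we reveal both bits, which can only increase $h$. Positions are open, and bits of $r$ are shown, independently, each with probability at most $4C_1p\leq1/2$. The pattern of what is shown is independent of all values. We bound $h$ for each pattern and then average.

\emph{First case: a non-terminal node of $F$ is shown.} By (\ref{deft}) this has probability at most $2|F|\,p^{(5/4)^t}\leq p^{k+1}\eta^2$, and we use $h\leq1$. In the other two cases only terminals are shown.

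\emph{Second case: some position of word $0$ is closed.} Then $h=0$, even if all of $r$ is revealed. For $b=0$ the laws of $(y,z)$ agree. For $b=1$ the open bits of $z$ are determined by those of $y$. The open bits of $y_0$ are fair in both networks, and the other words of $y$ are independent of them with law $\nu$.

\emph{Third case: word $0$ is entirely open.} This has probability at most $(4C_1p)^{k+1}$. Independently of it, some group of $r$ is entirely shown with probability at most $(m+\log_2n)2^{-n}\leq\eta^2$. Likewise, each of the words $1,\dots,n$ has an open position with probability at most $(1-2^{-k-1})^n\leq\eta^2$. On these two exceptional events we use $h\leq1$.

Outside them, the shown bits of $r$ are fair and independent of $(b,j,y,z)$, so they can be dropped. Also, some word $j_0\geq1$ is entirely closed. The laws of the open bits are
\[
 (1-\eta)M+\eta P_1\qquad\text{and}\qquad(1-\eta)M+\eta Q_1,
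\]
where $M$ is the common law given $b=0$, and $P_1,Q_1$ are the laws given $b=1$.

The key point is that an exchange with the closed word can imitate the flip. Condition on $b=0$ and on all words of $y$ except $y_{j_0}$. With probability at least $\lambda:=2^{-k}/(3n)$ we have $j=j_0$, and $y_{j_0}$ equals $y_0$ with its first bit flipped. The open bits of $(y,z)$ are then exactly those that the flip would produce. Therefore $M\geq\lambda P_1$. Exchanging the roles of $y$ and $z$ gives $M\geq\lambda Q_1$. Since $\eta\leq1/2$,
\[
 h\;\leq\;\frac12\sum\frac{\eta^2(P_1-Q_1)^2}{4(1-\eta)M}
 \;\leq\;\frac{\eta^2}{4\lambda}\sum|P_1-Q_1|\;\leq\;\frac{\eta^2}{2\lambda},
\]
where the sums run over the support of $M$. Adding the three cases gives
\begin{equation}\label{near}
 h_p(P,Q)\;\leq\;C\,m\,p^{k+1}\eta^2\qquad\text{for all }p\leq p_0 .
\end{equation}

\subsection{The lower bound}
For every $m\leq\log_2(d/\eps)$ the pair has at most $\ell:=\lceil CL^C\rceil$ variables. Choose $m$ so that
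\[
 6400\,\eps\ell/d\;\leq\;\eta\;<\;12800\,\eps\ell/d .
\]
Our standing assumption on $d$ ensures that $m\geq1$ and $\ell\leq d$. By (\ref{far}), Lemma 1 applies, and (\ref{near}) gives
\[
 N^*(\cB_k)\;\geq\;\frac{1}{Cm\,p^{k+1}\eta^2}\;\geq\;\frac{d^2}{CL^C\,p^{k+1}\eps^2}.
\]
This completes the proof of (a).

\subsection{A consequence for marginals}
Daskalakis and Pan \cite{DP17} bound $h(P,Q)$ by a sum of distances between small marginals, for two networks on the same graph and for two arbitrary trees. For our pair, $p_0^{|A|}h(P_A,Q_A)\leq h_{p_0}(P,Q)$ for every set $A$. So for fixed $K$, the sum of $h(P_A,Q_A)$ over all $|A|\leq K$ is at most a polynomial in $m$ times $\eta^2$. As $m\to\infty$ this is negligible against (\ref{far}). Hence {\em no such bound holds for networks with two parents on different graphs}, even with a factor polynomial in the number of variables.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
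\section{Dependence on the Missing Rate}\label{secMR}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Write $\delta:=1-p$ for the missing rate.

\subsection{Missing rates above $C_0/D$}
Let $s:=\lceil\log(1/p_0)/\delta\rceil$, so that $p^s\leq p_0$. Take the pair $P,Q$ of Section \ref{secTN} with $k=2$. Replace every variable by $s$ bits that are uniform subject to having that variable as their sum.

The results $P',Q'$ are again networks. The first $s-1$ bits of a variable are fair and have no parents. The parents of its last bit are these $s-1$ bits and all bits of its former parents. The Markov blankets have size at most $(D_0+1)s\leq C_0/\delta$, for a suitable absolute $C_0$. So $P'$ and $Q'$ are of type $\cM_D$ when $\delta\geq C_0/D$, and they have at most $D$ times as many variables as before.

If all $s$ bits of a variable are observed, they reveal it. Otherwise the observed bits are independent fair noise. Hence
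\[
 h(P',Q')=h(P,Q),\qquad h_p(P',Q')=h_{p^s}(P,Q)\leq Cm\eta^2 .
\]
Applying Lemma 1 as before gives $N^*(\cB_D)\geq N^*(\cM_D)\geq d^2/(CL^C\eps^2)$. Since $p\geq p_0$, the upper bound of Section \ref{secMI} matches this.

\subsection{Missing rates below $1/(16D)$}
We show that now {\em $h_p(P,Q)\geq h(P,Q)/3$ for all $P,Q\in\cM_D$}. By continuity we may assume that all conditional probabilities are positive.

Join two variables if they lie in a common family of $P$ or of $Q$. This graph has degree at most $2D$. Write $\partial U$ for the set of neighbors of $U$ outside $U$. Given $x_S$, the connected components $W$ of the missing set are independent under both networks. Define $\beta_W(x)\geq0$ by
\[
 \frac{1}{1+\beta_W(x)}=\sum_{x'_W}\sqrt{P(x'_W|x_{\partial W})\,Q(x'_W|x_{\partial W})}.
\]
Summing first over the missing variables shows that
\[
 1-h(P_S,Q_S)=\sum_x\sqrt{P(x)Q(x)}\,\prod_W\big(1+\beta_W(x)\big).
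\]
Expand the product. Its terms correspond to the sets $U$ that are unions of components of the missing set. A given $U$ is such a union exactly when $U$ is missing and $\partial U$ is observed. Averaging over $S$ therefore gives
\[
 f(\delta):=h(P,Q)-h_{1-\delta}(P,Q)=\sum_{U\neq\emptyset}\gamma_U\,\delta^{|U|}(1-\delta)^{|\partial U|},
\]
with coefficients $\gamma_U\geq0$ that do not depend on $\delta$.

We have $|\partial U|\leq2D|U|$. So replacing $\delta\leq1/(16D)$ by $2\delta$ multiplies each term by at least
\[
 \big(2(1-2\delta)^{2D}\big)^{|U|}\geq\big(2(1-4D\delta)\big)^{|U|}\geq3/2 .
\]
Hence $f(\delta)\leq\frac23f(2\delta)\leq\frac23h(P,Q)$, which is the claim.

It remains to construct an estimator. Suppose that one of $M\geq2$ given distributions is within $\zeta$ of the sampling distribution in $h$. The method of Le Cam and Birg\'e \cite{Bir83} then selects one within $O(\zeta)$, with probability at least $2/3$, from $O(\zeta^{-1}\log M)$ observations.

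Take $\zeta=\eps/C$. Round the conditional probabilities on each of the at most $(d+1)^{Dd}$ graphs to a grid of mesh $\zeta/(Cd)$. This gives a subset of $\cM_D$ with $\log M\leq CdL$ that approximates every member to within $\zeta$ in total variation, and hence in $h_p$. Apply the selection to the laws of incomplete records. It yields $\hat P\in\cM_D$ with $h_p(P,\hat P)\leq\eps/3$, and so $h(P,\hat P)\leq\eps$, from $CdL/\eps$ records.

Conversely, apply Lemma 1 to two laws of a single bit with $h=160\eps/d$. Since $h_p\leq h$, at least $d/(C\eps)$ records are necessary. This completes the proof of (b), and of the theorem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We studied how many incomplete records are needed to learn a Bayesian network. A fixed missing rate costs little for a single mutual information, for a known graph, or for an unknown tree. For an unknown graph with two or more parents it can square the sample size, even under the simplest missing-data mechanism. In that regime the mutual information of the available cases is minimax optimal up to logarithmic factors. Imputation, EM and full Bayesian averaging cannot improve its worst-case rate.

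Our hard networks contain deterministic nodes, the constant $p_0$ is very small, and the powers of the logarithm are large. The result therefore limits what can be guaranteed, and makes no prediction about typical data sets. Two questions remain open: the behavior at missing rates between $1/(16D)$ and $C_0/D$, and whether the rate $d/\eps$ persists at small missing rates when only the number of parents is bounded.

\begin{small}
\begin{thebibliography}{BGPV21}

\bibitem[AIS18]{AIS18} P.~Ananth, Y.~Ishai, and A.~Sahai. Private circuits: A modular approach. In {\em CRYPTO}, 2018.

\bibitem[Ajt11]{Ajt11} M.~Ajtai. Secure computation with information leaking to an adversary. In {\em STOC}, 2011.

\bibitem[BCD20]{BCD20} J.~Brustle, Y.~Cai, and C.~Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. In {\em EC}, 2020.

\bibitem[Ben73]{Ben73} C.~H. Bennett. Logical reversibility of computation. {\em IBM J. Res. Dev.}, 17:525--532, 1973.

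\bibitem[BGPV21]{BGPV21} A.~Bhattacharyya, S.~Gayen, E.~Price, and N.~V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow--Liu. In {\em STOC}, 2021. arXiv:2011.04144.

\bibitem[Bir83]{Bir83} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\em Z. Wahrsch. Verw. Gebiete}, 65:181--237, 1983.

\bibitem[BM98]{BM98} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. {\em Bernoulli}, 4:329--375, 1998.

\bibitem[Bru69]{Bru69} R.~A. Brualdi. Comments on bases in dependence structures. {\em Bull. Austral. Math. Soc.}, 1:161--167, 1969.

\bibitem[CDKS17]{CDKS17} C.~L. Canonne, I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Testing Bayesian networks. In {\em COLT}, 2017.

\bibitem[CL68]{CL68} C.~K. Chow and C.~N. Liu. Approximating discrete probability distributions with dependence trees. {\em IEEE Trans. Inform. Theory}, 14:462--467, 1968.

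\bibitem[CT06]{CT06} T.~M. Cover and J.~A. Thomas. {\em Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem[DP17]{DP17} C.~Daskalakis and Q.~Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In {\em COLT}, 2017.

\bibitem[DP21]{DP21} C.~Daskalakis and Q.~Pan. Sample-optimal and efficient learning of tree Ising models. In {\em STOC}, 2021.

\bibitem[Fri98]{Fri98} N.~Friedman. The Bayesian structural EM algorithm. In {\em UAI}, 1998.

\bibitem[GKK19]{GKK19} S.~Goel, D.~M. Kane, and A.~R. Klivans. Learning Ising models with independent failures. In {\em COLT}, 2019. arXiv:1902.04728.

\bibitem[HKM17]{HKM17} L.~Hamilton, F.~Koehler, and A.~Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In {\em NIPS}, 2017. arXiv:1705.11107.

\bibitem[H\"of93]{Hof93} K.-U. H\"offgen. Learning and robust learning of product distributions. In {\em COLT}, 1993.

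\bibitem[HZ03]{HZ03} M.~Hutter and M.~Zaffalon. Bayesian treatment of incomplete discrete data applied to mutual information and feature selection. Technical Report IDSIA-15-03, 2003. arXiv:cs/0306126.

\bibitem[ISW03]{ISW03} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: Securing hardware against probing attacks. In {\em CRYPTO}, 2003.

\bibitem[NKS19]{NKS19} K.~E. Nikolakakis, D.~S. Kalogerias, and A.~D. Sarwate. Optimal rates for learning hidden tree structures. arXiv:1909.09596, 2019.

\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{small}

\end{document}
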